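\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{On the Convergence of Federated Learning with Arbitrary Pruning: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In heterogeneous Federated Learning (FL), each client trains a pruned copy of a global model. Zhou, Lan, Venkataramani and Ding bounded the average squared gradient of this method, for arbitrary time-varying masks, in terms of the pruning noise and the minimum coverage index $\Gamma$. We give a self-contained proof of about one page that covers IID and non-IID data together. With $N$ clients, $T$ local steps and $L$-smooth costs, it yields their main inequality, with the original constants, once the number of rounds $Q$ is at least $9L^2TN/\Gamma$. The original argument requires only $Q\ge36L^2T$, but it drops a factor of $T$, and we show that the inequality can fail under that condition alone. With the factor restored, our proof covers this whole range. It also gives the later conference version of the main theorem, with smaller constants.
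\end{abstract}

\section{Introduction}

Many devices that take part in Federated Learning (FL) cannot train a full-size model. Methods such as HeteroFL \cite{heterofl} therefore send each client a sub-model, and average each parameter over the clients that hold it. Zhou, Lan, Venkataramani and Ding \cite{zhou22} analyzed this scheme for masks that vary freely across clients and rounds. Their main theorem gives a rate of $O(1/\sqrt{Q})$ in $Q$ rounds, up to an error caused by pruning, provided that every parameter is held by some client in every round.

Their proof bounds the local drift, splits the model into regions, and estimates the bias and the noise region by region. It then bounds the linear and quadratic terms of the smoothness inequality separately and recombines them. Most of this work can be avoided. In each coordinate the server takes a convex combination, so a round is a single gradient step with a bias and a noise. If the linear and quadratic terms are kept together, the inner product of the gradient and the bias cancels. What remains is to bound one number, the mean squared distance between local and global models.

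The statement itself needs some care. Theorem~1 of \cite{zhou22} specifies neither a learning rate nor a range of $Q$. Its proof takes $\gamma=1/\sqrt{TQ}\le1/(6LT)$, that is, $Q\ge36L^2T$. The inequality is false on part of this range, so every correct proof must either ask for more rounds or enlarge the bound. We prove both forms.

The contributions of this paper are as follows:
\begin{itemize}
\item We prove the main inequality of \cite{zhou22}, with its constants, for $Q\ge9L^2TN/\Gamma$. The proof uses one lemma and no outside result beyond elementary inequalities.
\item The same lemma gives a bound for every $\gamma\le1/(2LT)$, on IID and non-IID data. This bound corrects the original one on its whole range and implies the main theorem of the conference version \cite{zhou23}.
\item We show by a quadratic example that a correction is necessary.
\end{itemize}

\section{Background}

\noindent{\bf Standard Federated Learning.} Client $n\in\{1,\dots,N\}$ has a cost function $F_n:\mathbb{R}^d\to\mathbb{R}$. The objective is $F=\sum_np_nF_n$, where the weights $p_n\ge0$ sum to one. In FedAvg \cite{fedavg}, the clients start each round from the global model and take $T$ stochastic gradient steps, after which the server averages the results.

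\medskip
\noindent{\bf Model Pruning.} A mask is a vector $m\in\{0,1\}^d$. Pruning replaces a model $\theta$ by the coordinate-wise product $\theta\odot m$, and only the coordinates where $m$ equals one are trained.

\section{Related Work}

\noindent{\bf Convergence of FL with Heterogeneous Models.} The framework, the assumptions and the form of the bounds below are due to Zhou et al.\ \cite{zhou22}. Their conference paper \cite{zhou23} follows the same plan of proof and restates the main theorem for the learning rate $1/(T\sqrt Q)$. The closest later analyses are those of RA-Fed \cite{rafed} and FIARSE \cite{fiarse}, which treat sub-model training under other assumptions. Learning-rate restrictions that tighten with $N$, like the one in our Theorem~\ref{thm:iid}(a), already occur in this line of work. Masked averaging is written with coordinate-wise weights in \cite{sdp,fenoglio}, as it is here. Hu et al.\ \cite{cahfp} study a different aggregation rule.

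\medskip
\noindent{\bf Biased SGD and Local SGD.} The tools we use are known. The cancellation in our descent step is the one in the biased SGD lemma of Ajalloeian and Stich \cite[Lemma~2]{biased}, whose technique Mohtashami, Jaggi and Stich \cite{masked} applied to masked training. Bounding the local drift through a second-moment assumption is standard \cite{stich,yu}. So is bounding the drift in terms of itself and rearranging \cite{scaffold,fednova}. Our contribution is the short route through these tools to the theorem of \cite{zhou22}, together with the counterexample in Section~\ref{sec:iidex}.

\section{Main Results}

\subsection{FL with Arbitrary Pruning Masks}

Training starts from $\theta_1=\theta_0$. At the start of round $q=1,\dots,Q$, masks $m_{q,n}$ are chosen by any rule that depends only on the past. Client $n$ then computes, for $t=0,\dots,T-1$,
\begin{equation}\label{eq:local}
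\theta_{q,n,0}=\theta_q\odot m_{q,n},\qquad
\theta_{q,n,t+1}=\theta_{q,n,t}-\gamma\,g_{q,n,t}\odot m_{q,n}.
\end{equation}
Here $g_{q,n,t}=\nabla F_n(\theta_{q,n,t},\xi_{q,n,t})$ is a stochastic gradient, and the samples $\xi_{q,n,t}$ are independent of each other and of the past.

Coordinates held by the same set of clients form a \emph{region}. Let $K$ bound the number of regions in a round, let $\mathcal N_q^{(i)}$ be the set of clients holding region $i$, and let a superscript $(i)$ denote restriction to that region. The server sets
\begin{equation}\label{eq:global}
\theta_{q+1}^{(i)}=\frac1{|\mathcal N_q^{(i)}|}\sum_{n\in\mathcal N_q^{(i)}}\theta_{q,n,T}^{(i)}.
\end{equation}
The \emph{minimum coverage index} $\Gamma$ is the largest constant such that $|\mathcal N_q^{(i)}|\ge\Gamma$ always holds. It is written both $\Gamma_{\min}$ and $\Gamma^*$ in \cite{zhou22}.

\subsection{Notations and Assumptions}

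As in the proof of \cite{zhou22}, we take $F\ge0$. The initial model is deterministic or square integrable. We write $\E_{q,t}$ for expectation given everything that precedes the samples of step $t$ of round $q$, including the masks of that round. The following assumptions are those of \cite{zhou22}, and are made for all $q,n,t$.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla F_n$ is $L$-Lipschitz. Hence so is $\nabla F$.
\end{assumption}

\begin{assumption}[Pruning-induced Noise]\label{as:prune}
$\|\theta_q-\theta_q\odot m_{q,n}\|^2\le\delta^2\|\theta_q\|^2$, where $\delta^2\in[0,1)$.
\end{assumption}

\begin{assumption}[Bounded Gradient]\label{as:grad}
$\E\|g_{q,n,t}\|^2\le G$.
\end{assumption}

\begin{assumption}[Gradient Noise for IID data]\label{as:iid}
$\E_{q,t}\,g_{q,n,t}=\nabla F(\theta_{q,n,t})$ and $\E\|g_{q,n,t}-\nabla F(\theta_{q,n,t})\|^2\le\sigma^2$.
\end{assumption}

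The constants of \cite{zhou22} are
\[
G_0=4\E F(\theta_0)+\frac{6LN\sigma^2}{\Gamma^2},\qquad
V_0=\frac{3L^2NG}{\Gamma},\qquad I_0=3L^2N.
\]
We abbreviate the quantity to be bounded and the pruning error by
\[
S=\frac1Q\sum_{q=1}^Q\E\|\nabla F(\theta_q)\|^2,\qquad
P=\frac{I_0}{\Gamma}\cdot\frac{\delta^2}{Q}\sum_{q=1}^Q\E\|\theta_q\|^2.
\]

\subsection{Convergence Analysis}

We state the IID result first and the non-IID result second. Appendix~\ref{app:proof} proves both.

\begin{theorem}\label{thm:iid}
Let Assumptions~\ref{as:smooth}--\ref{as:iid} hold, and let the masks be arbitrary with $\Gamma\ge1$.

\noindent{\rm(a)} If $\gamma=1/\sqrt{TQ}$ and $Q\ge9L^2TN/\Gamma$, then
\begin{equation}\label{eq:main}
S\le\frac{G_0}{\sqrt{TQ}}+\frac{V_0}{Q}+P.
\end{equation}
{\rm(b)} For every $Q$ and every $0<\gamma\le1/(2LT)$, with $v=N\sigma^2/\Gamma^2$,
\begin{equation}\label{eq:general}
S\le\frac{2\E F(\theta_0)}{\gamma TQ}+2L\gamma v+\frac{\gamma^2T^2V_0}{9}+\frac P3.
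\end{equation}
\end{theorem}

\textbf{Remark 1.} Inequality \eqref{eq:main} is exactly that of \cite[Theorem~1]{zhou22}. For $\gamma=1/\sqrt{TQ}$ and $Q\ge4L^2T$, part (b) gives
\begin{equation}\label{eq:corrected}
S\le\frac{G_0}{2\sqrt{TQ}}+\frac T9\cdot\frac{V_0}{Q}+\frac P3.
\end{equation}
Thus \eqref{eq:main} holds on the entire original range $Q\ge36L^2T$ if $N\le4\Gamma$, by (a), or if $T\le9$, by \eqref{eq:corrected}. It can fail when $N/\Gamma$ and $T$ are both large (Proposition~\ref{prop:ex}). The gap in \cite{zhou22} lies in its first lemma. There the mean square of a sum of $t-1$ gradients is bounded by $(t-1)G$, whereas equal gradients give $(t-1)^2G$.

\textbf{Remark 2.} At the learning rate $\gamma=1/(T\sqrt Q)$, with $Q\ge4L^2$, part (b) reads
\[
S\le\frac{2\E F(\theta_0)}{\sqrt Q}+\frac{2LN\sigma^2}{\Gamma^2T\sqrt Q}+\frac{L^2NG}{3\Gamma Q}+\frac P3.
\]
This is \cite[Theorem~1]{zhou23}, with its coefficients $4,6,2,1$ lowered to $2,2,\frac13,\frac13$. (The condition $\gamma\le1/(T\sqrt Q)$ printed there must be read as an equality, since the model stops moving as $\gamma\to0$.)

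\medskip
For non-IID data, the clients that hold a region must jointly represent the objective.

\begin{assumption}[Gradient Noise for non-IID data]\label{as:noniid}
$\E_{q,t}\,g_{q,n,t}=\nabla F_n(\theta_{q,n,t})$, and in every region $i$,
\begin{gather*}
\frac1{|\mathcal N_q^{(i)}|}\sum_{n\in\mathcal N_q^{(i)}}\nabla F_n^{(i)}(\theta_q)=\nabla F^{(i)}(\theta_q),\\
\E_{q,t}\Big\|\frac1{|\mathcal N_q^{(i)}|}\sum_{n\in\mathcal N_q^{(i)}}\big(g_{q,n,t}-\E_{q,t}\,g_{q,n,t}\big)^{(i)}\Big\|^2\le\sigma^2.
\end{gather*}
\end{assumption}

In \cite{zhou22}, this assumption sums over $n$ on one side of an equation and leaves $n$ free on the other. We have written out the three properties that the proof there uses.

\begin{theorem}\label{thm:noniid}
Let Assumptions~\ref{as:smooth}--\ref{as:grad} and \ref{as:noniid} hold, with $\Gamma\ge1$. Then \eqref{eq:general} holds with $v=K\sigma^2$ for every $0<\gamma\le1/(2LT)$. In particular, for $\gamma=1/\sqrt{TQ}$ and $Q\ge4L^2T$,
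\[
S\le\frac{H_0}{2\sqrt{TQ}}+\frac{T}{9\Gamma}\cdot\frac{U_0}{Q}+\frac P3,
\]
where $H_0=4\E F(\theta_0)+6LK\sigma^2$ and $U_0=3L^2NG$.
\end{theorem}

\textbf{Remark 3.} The non-IID bound of \cite{zhou22} is $S\le H_0/\sqrt{TQ}+U_0/Q+P$. (We take the pruning term from the proof there, summed over all $Q$ rounds. The statement prints $\sigma^2$ in place of $\delta^2/\Gamma$.) Theorem~\ref{thm:noniid} gives this bound if $T\le9\Gamma$. It also gives it for every $T$ once $Q\ge T^3(2V_0/(9H_0))^2$, because the second term is then at most the first. Section~\ref{sec:noniidex} shows that some such condition is needed.

\section{Counterexamples}

This section explains why the original statements had to be adjusted. The proofs of Theorems~\ref{thm:iid} and~\ref{thm:noniid} do not depend on it.

\subsection{Impact of low coverage on IID data}\label{sec:iidex}

\begin{proposition}\label{prop:ex}
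There is an instance with $Q=36L^2T$, $\Gamma=1$ and $\delta=0$ on which Assumptions~\ref{as:smooth}--\ref{as:iid} hold and \eqref{eq:main} fails, for every learning rate $0<\gamma\le1/(6LT)=1/\sqrt{TQ}$.
\end{proposition}

\begin{proof}
Let $k$ be a large power of two, and put
\[
Q=250,\quad N=k-1,\quad T=Qk^2,\quad L=1/(6k),\quad\lambda=L/3.
\]
Delete the all-ones row from the Sylvester Hadamard matrix of order $k$ to obtain $R\in\{\pm1\}^{N\times k}$. Then $RR^\top=kI$ and $R\one=0$, and every column contains a $+1$. All clients use exact gradients of
\[
F(x,y)=\lambda\Big(\|x-\one\|^2+\|y\|^2-\frac{y^\top Rx}{\sqrt k}\Big),\qquad x\in\mathbb R^k,\ y\in\mathbb R^N.
\]
The Hessian has its eigenvalues in $[\lambda,L]$, and the minimum value $0$ is attained at $\theta^*=(\one,0)$. Start from $\theta_0=0$, where $F=\lambda k$. In round one, client $n$ holds $y_n$ and the $k/2$ coordinates $x_j$ with $R_{nj}=1$. Later rounds use full masks. Thus $\Gamma=1$, and $\delta=0$ because only zeros are pruned.

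Put $h=\gamma\lambda$, so that $hT\le1/18$. After $t$ steps of round one, client $n$ has $y_n=\sqrt k\,\beta_t$ and has $x_j=\alpha_t$ on its coordinates, where $\alpha_0=\beta_0=0$ and
\[
\alpha_{t+1}=(1-2h)\alpha_t+h(2+\beta_t),\qquad
\beta_{t+1}=(1-2h)\beta_t+h\alpha_t/2.
\]
By induction, $0\le\alpha_t,\beta_t\le3ht\le1/6$. Since $(1-2h)^T\ge8/9$, we get $\alpha_t\ge\frac{16}9ht$, and then $\beta_T\ge\frac{32}{81}h^2T(T-1)\ge(hT)^2/4$. The server forms $\theta_2=(\alpha_T\one,\sqrt k\,\beta_T\one)$, so
\[
\|\nabla F(\theta_2)\|^2\ge\lambda^2\|\theta_2-\theta^*\|^2\ge\lambda^2k\Big(\frac23+\frac{N(hT)^4}{16}\Big).
\]
If $hT\ge1/(12Q)$, this exceeds $83\lambda^2k$ for large $k$, uniformly in $\gamma$. Otherwise, the later rounds are gradient descent and retain at least a fraction $(1-3h)^{2TQ}\ge1-6hTQ\ge1/2$ of this squared norm. Each of $\theta_2,\dots,\theta_{250}$ then contributes at least $\lambda^2k/3$ to $QS$. In both cases $QS\ge83\lambda^2k$.

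The iterates of round one and $\theta_2$ lie within distance $\sqrt{k+Nk}=k$ of $\theta^*$, and gradient descent does not increase this distance. So Assumption~\ref{as:grad} holds with $G=L^2k^2$, which gives $V_0=\frac34\lambda^2N$. Any $\sigma>0$ is admissible. As $\sigma\to0$, $Q$ times the right side of \eqref{eq:main} tends to $24LF(\theta_0)+V_0<73\lambda^2k$. Hence \eqref{eq:main} fails for small $\sigma$.
\end{proof}

\subsection{Impact of local steps on non-IID data}\label{sec:noniidex}

Here the obstacle is the familiar client drift of FedAvg \cite{scaffold,charles}. Take two equally weighted clients with full masks and exact gradients, and let $F_1(\theta)=\theta^2/2$ and $F_2(\theta)=1/2-\theta$. Then $F(\theta)=(\theta-1)^2/4$, $L=1$ and $P=0$. Fix any integer $c\ge36$, and let $Q=cT$ and $\gamma=1/\sqrt{TQ}$, so that $\eta=\gamma T=c^{-1/2}$ is constant.

A round maps $\theta$ to $((1-\gamma)^T\theta+\theta+\eta)/2$. Start at the fixed point $\eta/(1-(1-\gamma)^T)$ of this map. As $T\to\infty$, that point tends to $\eta/(1-e^{-\eta})>1$. So $S$ has a positive limit, while $G$ and $F(\theta_0)$ stay bounded and $H_0/\sqrt{TQ}+U_0/Q\to0$.

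\section{Conclusion}

The convergence of FL with arbitrary pruning follows from one biased descent step and a bound on the mean drift. This argument recovers the inequality of Zhou et al.\ for $Q\ge9L^2TN/\Gamma$. It gives a corrected inequality on the rest of their range, where the original can fail. We have not determined the best dependence of this threshold on $N/\Gamma$.

\begin{appendices}

\section{Proof of Theorems 1 and 2}\label{app:proof}

\subsection{Notations}

For IID data, put $f_n=F$ and $v=N\sigma^2/\Gamma^2$. For non-IID data, put $f_n=F_n$ and $v=K\sigma^2$. In both cases the noise $\varepsilon_{q,n,t}=g_{q,n,t}-\nabla f_n(\theta_{q,n,t})$ satisfies $\E_{q,t}\,\varepsilon_{q,n,t}=0$. Let $\eta=\gamma T$, and define the scaled mean drift
\[
D=\frac{L^2N}{\Gamma}\cdot\frac1{QNT}\sum_{q=1}^Q\sum_{n=1}^N\sum_{t=0}^{T-1}\E\|\theta_{q,n,t}-\theta_q\|^2.
\]
All expectations below are finite, by Assumptions~\ref{as:smooth} and~\ref{as:grad}.

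\subsection{Convergence Analysis}

We first bound $S$ in terms of $D$, and then bound $D$.

\begin{lemma}\label{lem:descent}
If $L\eta\le1/2$, then $\displaystyle S\le\frac{2\E F(\theta_0)}{\eta Q}+2L\gamma v+D$.
\end{lemma}

\begin{proof}
Fix $q$. Let $u=\nabla F(\theta_q)$, and let $w_n=m_{q,n}/\sum_jm_{q,j}$, with division taken coordinate-wise. The entries of $w_n$ lie in $[0,1/\Gamma]$, and $\sum_nw_n=\one$. We have $\sum_nw_n\odot\nabla f_n(\theta_q)=u$, trivially for IID data and by Assumption~\ref{as:noniid} otherwise. Rule \eqref{eq:global} says that $\theta_{q+1}=\sum_nw_n\odot\theta_{q,n,T}$. Since $w_n\odot m_{q,n}=w_n$, substituting \eqref{eq:local} gives $\theta_{q+1}=\theta_q-\eta(u+b+z)$, where
\[
b=\frac1T\sum_{n,t}w_n\odot\big(\nabla f_n(\theta_{q,n,t})-\nabla f_n(\theta_q)\big),\qquad
z=\frac1T\sum_{n,t}w_n\odot\varepsilon_{q,n,t}.
\]

Each coordinate of $b$ is a convex combination with weights at most $1/(\Gamma T)$. By Jensen's inequality and Assumption~\ref{as:smooth},
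\begin{equation}\label{eq:bias}
\|b\|^2\le\frac{L^2}{\Gamma T}\sum_{n,t}\|\theta_{q,n,t}-\theta_q\|^2.
\end{equation}
The $T$ vectors $\sum_nw_n\odot\varepsilon_{q,n,t}$ are martingale differences. Each has mean square at most $v$. For IID data this follows from Assumption~\ref{as:iid} and the conditional independence of the clients, and for non-IID data by summing Assumption~\ref{as:noniid} over the regions. Hence $\E\langle u,z\rangle=0$ and $\E\|z\|^2\le v/T$.

Now use the smoothness of $F$, the bound $\|u+b+z\|^2\le2\|u+b\|^2+2\|z\|^2$, and $L\eta\le1/2$:
\begin{align*}
F(\theta_{q+1})-F(\theta_q)
&\le-\eta\langle u,u+b+z\rangle+\frac\eta2\|u+b\|^2+L\eta^2\|z\|^2\\
&=\frac\eta2\big(\|b\|^2-\|u\|^2\big)-\eta\langle u,z\rangle+L\eta^2\|z\|^2.
\end{align*}
Taking expectations and dividing by $\eta/2$ gives
\[
\E\|u\|^2\le\frac2\eta\,\E\big[F(\theta_q)-F(\theta_{q+1})\big]+2L\gamma v+\E\|b\|^2.
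\]
Average over $q$, and use $F\ge0$ and \eqref{eq:bias}.
\end{proof}

\noindent{\bf Proof of the theorems.} Pruning and local training change disjoint sets of coordinates. So \eqref{eq:local} and Assumption~\ref{as:prune} give
\begin{equation}\label{eq:drift}
\|\theta_{q,n,t}-\theta_q\|^2\le\delta^2\|\theta_q\|^2+\gamma^2\Big\|\sum_{s<t}g_{q,n,s}\Big\|^2.
\end{equation}
To bound $D$, we take expectations in \eqref{eq:drift}, average over $q,n,t$, and multiply by $L^2N/\Gamma$. The first term becomes $P/3$. For the second, note that $t$ and $t^2$ have averages at most $T/2$ and $T^2/3$.

\medskip
\noindent{\bf Theorem~\ref{thm:iid}(b) and Theorem~\ref{thm:noniid}.} By Assumption~\ref{as:grad}, the sum in \eqref{eq:drift} has mean square at most $t^2G$. Hence $D\le P/3+\eta^2V_0/9$, and Lemma~\ref{lem:descent} gives \eqref{eq:general}.

\medskip
\noindent{\bf Theorem~\ref{thm:iid}(a).} Write
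\[
g_{q,n,s}=\varepsilon_{q,n,s}+\nabla F(\theta_q)+\big(\nabla F(\theta_{q,n,s})-\nabla F(\theta_q)\big).
\]
The noises are martingale differences with $\E\|\varepsilon_{q,n,s}\|^2\le\E\|g_{q,n,s}\|^2\le G$. Therefore
\[
\E\Big\|\sum_{s<t}g_{q,n,s}\Big\|^2\le3tG+3t^2\,\E\|\nabla F(\theta_q)\|^2+3tL^2\sum_{s<T}\E\|\theta_{q,n,s}-\theta_q\|^2.
\]
By hypothesis, $\gamma^2T=1/Q$ and $L^2\eta^2\le L^2\eta^2N/\Gamma\le1/9$. So \eqref{eq:drift} yields
\[
D\le\frac P3+\frac{V_0}{2Q}+\frac S9+\frac D6,
\qquad\text{that is,}\qquad
D\le\frac{2P}5+\frac{3V_0}{5Q}+\frac{2S}{15}.
\]
Lemma~\ref{lem:descent} gives $S\le G_0/(2\sqrt{TQ})+D$, and hence
\[
\frac{13}{15}\,S\le\frac12\cdot\frac{G_0}{\sqrt{TQ}}+\frac35\cdot\frac{V_0}{Q}+\frac25\,P.
\]
Each coefficient on the right is less than $13/15$, which proves \eqref{eq:main}.\hfill$\square$

\end{appendices}

\end{document}
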